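\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{assumption*}{Assumption}
\newtheorem*{definition*}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\WC}{W^{\mathrm{Comm}}}
\newcommand{\WT}{W^{\mathrm{CT}}}
\newcommand{\WR}{W^{\mathrm{Rec}}}
\newcommand{\step}[2]{\medskip\noindent\textbf{Step #1. #2}\ }

\begin{document}
\title{The Value of Commitment in Social Learning from Reviews}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Smirnov and Starkov study consumers who buy selfishly and write public reviews altruistically, and show that the best reviewing norm requires commitment. This paper asks how much welfare depends on that commitment. We study the ratio of welfare under the optimal norm to welfare in the best cheap talk equilibrium, in the worst case over priors and over utility distributions with monotone, unbounded likelihood ratios. With two quality levels, the worst-case ratio is exactly $4/3$ in the three-period model. With two levels and an infinite horizon, it is at most $e$ for every discount factor $\beta$, and at least $2-o(1)$ as $\beta\to1$. If three levels, or any larger finite number, are allowed, it is $(1+o(1))\ln\frac{1}{1-\beta}$. All upper bounds come from an equilibrium in which reviews say only ``buy'' or ``stop'', and for such reviews the constant $e$ is sharp.
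\end{abstract}

\section{Introduction}\label{sec:intro}

A negative review can end the market for a new product, and with it the flow of information about the product. A reviewer who cares about later consumers therefore has a reason to soften her verdict. \citet{SS} build a model around this observation. Consumers arrive one at a time, buy when it pays for them, and then write the review that best serves their successors. No platform stores what they leave unsaid.

Two of the findings of that paper concern welfare. First, the best reviewing norm conveys more than a recommendation to buy or to stop, because later reviewers can use the detail. Second, reviewers who choose their words after consuming the product will not follow that norm. Both findings are qualitative. They leave open whether a society without such a norm loses a little of the surplus or nearly all of it. The question is hard to approach directly, since the infinite-horizon cheap talk game has many equilibria and only a partial description of them is available.

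We bound the loss without characterizing either the equilibria or the optimal norm. Our measure, the \emph{value of commitment}, is welfare under the optimal norm divided by welfare in the best cheap talk equilibrium. Welfare is consumer surplus, so that not buying yields zero. We take the worst case over priors and over utility distributions that satisfy the assumptions of \citet{SS}, the main one being that likelihood ratios are monotone and unbounded.

With two quality levels, as in the original model, the value of commitment is bounded. In the three-period model its worst case is exactly $4/3$. With an infinite horizon it never exceeds $e$, whatever the discount factor. The equilibrium behind these guarantees uses only the reviews ``buy'' and ``stop''. Commitment and a rich language together therefore raise welfare by a factor of at most $e$, and we show that this constant cannot be lowered. When the comparison is with all cheap talk equilibria, we obtain a lower bound that tends to $2$ as consumers become patient. We do not determine the exact constant between $2$ and $e$.

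Our main result shows that this boundedness is special to two quality levels. With three levels, the worst-case value of commitment is $(1+o(1))\ln\frac1{1-\beta}$ as the discount factor $\beta$ tends to one. Further levels do not change even the leading constant. The lower bound applies to every cheap talk equilibrium, whether or not it is Markov and whatever the beliefs off the path. The matching upper bound again needs only ``buy'' and ``stop''. The environments that approach it depend on $\beta$.

The third level matters because it can be used more than once. Suppose there is a small chance that the product is exceptional, and that every buyer would notice if it were. This chance keeps consumers buying even when the evidence on ordinary products is somewhat unfavorable. Committed reviewers can then close the market at random after ordinary experiences. Doing so makes the exceptional product more likely in the markets that stay open, which allows more unfavorable evidence to be tolerated. The process can be repeated a logarithmic number of times. An uncommitted reviewer will not take part in it: having learned almost nothing about which ordinary product she faces, she will not close a market that is valuable to her successors.

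Section~\ref{sec:lit} discusses related work, and Section~\ref{sec:model} sets out the model. Section~\ref{sec:three} treats three periods. Sections~\ref{sec:two} and~\ref{sec:many} treat the infinite horizon, with two and with more quality levels. Section~\ref{sec:con} concludes. All proofs are in the Appendix.

\section{Literature Review}\label{sec:lit}

The closest work is \citet{SS}, whose model we use and extend to finitely many qualities. They describe the shape of communication with and without commitment, while we bound the welfare difference. Our proofs do not use their characterizations. \citet{BV} study prosocial reviewers who hold hard evidence and choose whether to disclose it. We know of no earlier worst-case bound on the welfare ratio studied here.

In the literature on recommender systems, a committed planner keeps a private record of past experiences \citep{KMP,MSS,CH}. \citet{KL} compare full transparency with the policies of such a planner when there are two products and tastes differ. Our benchmark has commitment but no private record. From this literature we borrow the idea of paying for exploration by pooling it with an event in which the product is known to be good. What our three-quality example adds is that the same event can be reused logarithmically many times with commitment, and essentially once without it.

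A second literature compares cheap talk \citep{CS} with Bayesian persuasion \citep{KG} for a single sender; see \citet{LR} and \citet{KLin}. Here there is a sequence of senders with a common objective. We use the principle that an optimum for a team is also optimal for each member separately \citep{Rad}, which \citet{SST} apply to altruistic herding. In our setting one must also check that myopic buyers obey the team's recommendations.

The proof of the bound $e$ follows the ex ante relaxation method from approximate mechanism design \citep{CHMS,Ala}: an adaptive policy is replaced by its unconditional stopping probabilities. \citet{HHS} prove constant-factor guarantees for online persuasion in a different model, with a committed sender and a sequence of independent alternatives.

\section{The Model}\label{sec:model}

\subsection{Primitives}

\paragraph{Product.} Quality $\theta$ is drawn from a finite set $\Theta\subset\mathbb{R}_+$ according to a prior $\pi$ with full support. The price is $c\notin\Theta$. A quality is \emph{good} if $\theta>c$ and \emph{bad} otherwise, and both kinds exist. We assume that the prior mean is at least $c$, since otherwise nobody buys. Given $\theta$, consumption utilities $v_t$ are independent draws from a distribution $F_\theta$ with mean $\theta$. The densities $f_\theta$ are bounded, continuously differentiable, and positive on a common open interval that carries all the mass.

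\begin{assumption*}[MLRP]
For $\theta'>\theta$, the ratio $f_{\theta'}/f_\theta$ increases strictly from $0$ to $\infty$.
\end{assumption*}

We call $(\Theta,\pi,c,(F_\theta))$ an \emph{environment}. The case $\Theta=\{L,H\}$ is that of \citet{SS}.

\paragraph{Consumers.} Consumer $C_t$ reads the review history $R_t=(m_1,\dots,m_{t-1})$ and buys if and only if her posterior mean of $\theta$ is at least $c$. A consumer who does not buy reveals nothing. All her successors then decline too, and we say that the market has \emph{closed}.

\paragraph{Reviews.} A buyer observes $v_t$ and posts a message $m_t\in[0,1]$. A \emph{norm} specifies, measurably, the distribution of $m_t$ given $(R_t,v_t)$ for every $t$.

\subsection{Histories and Welfare}

Write $\Prob_\theta$ and $\E_\theta$ for probabilities and expectations given $\theta$. The subscript $0$ refers to the highest bad quality, $\theta_0$. Let $g_\theta$ be $\pi_\theta(\theta-c)$, rescaled by a common positive factor so that the bad qualities sum to $-1$. Every vector with these signs, this normalization and a nonnegative sum arises from an admissible prior.

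Let $B_t$ be the event that $C_t$ buys. In the rescaled units, her expected payoff and total welfare are
\[
D_t=\sum_\theta g_\theta\,\Prob_\theta(B_t),\qquad W=\sum_t w_tD_t .
\]
In the three-period model $w_1=w_2=w_3=1$. In the infinite-horizon model $w_t=(1-\beta)\beta^{t-1}$ with $\beta\in(0,1)$, and we write
\[
T=\frac{\beta}{1-\beta}=\sum_t w_t(t-1),\qquad S_\theta=\sum_t w_t\,\Prob_\theta(B_t).
\]

At history $R_t$, put $\gamma_\theta=g_\theta\,\frac{d\Prob_\theta}{d\Prob_0}(R_t)$. Consumer $C_t$ buys exactly when $\sum_\theta\gamma_\theta\geqslant0$. Hence every norm satisfies the obedience constraint
\begin{equation}\label{eq:ob}
\sum_\theta g_\theta\,\E_\theta\big[\nu(R_t)\one_{B_t}\big]\geqslant0\qquad\text{for all bounded measurable }\nu\geqslant0 .
\end{equation}
With two qualities, $\gamma_L=-1$ and we write $y_t=\gamma_H$. Thus $y_t$ is the public odds of $H$, scaled so that $C_t$ buys if and only if $y_t\geqslant1$.

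\subsection{Commitment, Cheap Talk, and Recommendations}

Let $\WC$ be the supremum of $W$ over all norms. This is the value of the planner's problem that \citet{SS} associate with their commitment model.

For a message $m$ sent at $R_t$, let
\[
A_\theta(m)=\frac{\sum_{j>t}w_j\,\Prob_\theta(B_j\mid R_t,m)}{\sum_{j>t}w_j}\in[0,1]
\]
be the weighted share of later consumers who buy. A reviewer with experience $v$ expects the welfare of her successors to be proportional to
\begin{equation}\label{eq:ic}
\sum_\theta\gamma_\theta f_\theta(v)A_\theta(m).
\end{equation}

\begin{definition*}
A cheap talk equilibrium is a norm, together with beliefs that follow Bayes' rule on the path, under which every reviewer sends only messages that maximize \eqref{eq:ic}. The supremum of $W$ over cheap talk equilibria is denoted by $\WT$.
\end{definition*}

In the infinite-horizon model, let $\rho_k(\beta)$ be the supremum of $\WC/\WT$ over environments with at most $k$ qualities.

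Our third benchmark is the simplest kind of review system. A \emph{test} is a measurable function $\chi$ from experiences to $[0,1]$. A \emph{recommendation rule} is a sequence of tests: $C_t$ says ``stop'' with probability $\chi_t(v_t)$ and ``buy'' otherwise. If the recommendations are obeyed, then $\Prob_\theta(B_t)=\prod_{j<t}(1-\E_\theta\chi_j)$. Let $\WR$ be the supremum of the welfare computed in this way. A \emph{cutoff} is a test that says ``stop'' exactly below some threshold.

\begin{proposition}\label{prop:rec}
In both models, $\WR$ is attained by a sequence of cutoffs that is obeyed and is the outcome of a Markov cheap talk equilibrium. With an infinite horizon this equilibrium is stationary. In particular, $0<\WR\leqslant\WT\leqslant\WC$.
\end{proposition}

In this equilibrium unused messages close the market, which is the off-path convention of \citet{SS}. Our lower bounds on $\WT$ come from Proposition~\ref{prop:rec}, and our upper bounds on $\WT$ cover all equilibria. Every theorem below therefore remains true if $\WT$ is defined using only their Markov perfect equilibria.

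\section{Three-Period Model}\label{sec:three}

Suppose that a good product occasionally produces a clearly good experience and otherwise looks like a bad one. Suppose also that the prior leaves the first buyer a small surplus $\delta$, and that one ordinary experience pushes the belief just below the purchase threshold.

A committed first reviewer pools ordinary experiences with a small share of the good ones, so that the second consumer still buys. Two experiences are then sampled, and the three consumers receive about $\delta$, $\delta$ and $2\delta$. Without commitment, a reviewer who has had a good experience always sends the message most likely to keep the product on sale. She cannot be used to support a weaker message, and each consumer receives about $\delta$. This simple example is the worst case.

\begin{theorem}\label{thm:three}
In the three-period model with two qualities, $\WC\leqslant\frac43\WR$ in every environment. The supremum of $\WC/\WT$ over these environments equals $\frac43$.
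\end{theorem}

\section{Infinite-Horizon Model with Two Qualities}\label{sec:two}

With a long horizon, a norm can exploit its advantage in every period. The accumulated advantage is nevertheless bounded.

\begin{theorem}\label{thm:two}
Consider the infinite-horizon model with two qualities.
\begin{enumerate}
\item For every $\beta$ and every environment, $\WC\leqslant e\,\WR$. Hence $\rho_2(\beta)\leqslant e$.
\item The supremum of $\WC/\WR$ over environments tends to $e$ as $\beta\to1$.
\item $\liminf_{\beta\to1}\rho_2(\beta)\geqslant2$.
\end{enumerate}
\end{theorem}

Reviews create surplus by closing bad markets more often than good ones. A bad market can be closed only once, so the probabilities $q_t$ of closing it at the various dates sum to at most one. A recommendation rule can imitate these probabilities. It then accumulates at least as much surplus per surviving bad market as the norm creates in total, and a bad market survives with probability at least $\prod_t(1+q_t)^{-1}\geqslant1/e$.

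Parts 2 and 3 use rare and weak bad news. Under a recommendation rule the belief drifts upward, and good markets make up a growing share of those that are closed. A norm can use bad news to bring the belief back to the threshold, and close the market only from there. Such a norm eventually removes every bad product. But a patient reviewer who expects this has no reason to close the market herself. Under cheap talk, a substantial share of purchases must therefore be of bad products.

\section{Infinite-Horizon Model with More Qualities}\label{sec:many}

We now state the main result.

\begin{theorem}\label{thm:many}
Suppose $T=\beta/(1-\beta)\geqslant e$. In every infinite-horizon environment,
\[
\WC\leqslant\big(\ln T+50(\ln T)^{2/3}\big)\,\WR .
\]
For every $k\geqslant3$,
\[
\ln T-\ln\ln T-3\;\leqslant\;\rho_k(\beta)\;\leqslant\;\ln T+50(\ln T)^{2/3}.
\]
In particular, $\rho_k(\beta)=(1+o(1))\ln\frac1{1-\beta}$ as $\beta\to1$, uniformly in $k\geqslant3$.
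\end{theorem}

For the lower bound, add to the signals of Section~\ref{sec:three} an exceptional quality $X$ of weight $\varepsilon$, and let the first buyer be indifferent. Reviewers disclose good news about the ordinary good quality $H$. They conceal the exceptional quality behind the neutral message ``continue''. After an ordinary experience they close the market with a probability that eventually falls like $1/t$, which is just enough to keep ``continue'' credible. Good news then arrives at a harmonically declining rate, and welfare is about $\varepsilon\ln T$. Every cheap talk equilibrium yields at most about $\varepsilon$.

The upper bound shows that nothing does substantially better. Follow any norm until its cumulative hazard of closing the market reaches about $\ln T$. Up to that date, each unit of hazard yields roughly no more than one recommendation rule yields in total. At that date, good qualities that are hard to tell from $\theta_0$ survive with discounted probability at most $1/T$. This is too little for further learning about them to matter.

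The worst-case environments must depend on $\beta$. In a fixed environment, a constant cutoff that closes the market with probability $r/T$ under $\theta_0$ gives $S_\theta\to1$ for good qualities and $S_\theta\leqslant1/(1+r)$ for bad ones; see \eqref{eq:const}. Since $r$ is arbitrary, the welfare ratio tends to one. Theorems~\ref{thm:two} and~\ref{thm:many} thus concern markets in which individual experiences are weak evidence relative to the horizon.

\section{Conclusion}\label{sec:con}

When quality is binary, altruistic reviewers can secure a fixed share of the surplus of the best norm, in equilibrium and with two words. Under the same assumptions on signals, a third quality level removes this guarantee. The worst-case value of commitment is then asymptotically the logarithm of the effective horizon. The binary-quality assumption therefore matters for welfare conclusions about reviewing norms.

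One constant remains open. With two qualities and patient consumers, the worst-case value of commitment lies asymptotically between $2$ and $e$. By part 2 of Theorem~\ref{thm:two}, any improvement of the upper bound has to use equilibria with several distinct recommendations to buy.

\appendix
\section*{Appendix}
\setcounter{section}{1}

\subsection{Supplementary Lemmas}

Let $\varphi_\theta(\lambda)=F_\theta(F_0^{-1}(\lambda))$ and $\psi_\theta(\lambda)=|\varphi_\theta(\lambda)-\lambda|$ for $\lambda\in[0,1]$. The \emph{cutoff of size $\lambda$} has threshold $F_0^{-1}(\lambda)$, so it stops with probability $\varphi_\theta(\lambda)$ under $\theta$. Let $d_\theta$ be the total variation distance between $F_\theta$ and $F_0$.

\begin{lemma}\label{lem:test}
The function $\psi_\theta$ is concave, vanishes at $0$ and $1$, and has maximum $d_\theta$. Suppose a test stops with probability $\lambda$ under $\theta_0$ and $\alpha$ under $\theta$. Then $\lambda-\alpha\leqslant\psi_\theta(\lambda)$ if $\theta$ is good, and $\alpha-\lambda\leqslant\psi_\theta(\lambda)$ if $\theta$ is bad. Cutoffs attain these bounds.
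\end{lemma}

\begin{proof}
Let $z=f_\theta/f_0$. The derivative of $\varphi_\theta$ is $z(F_0^{-1}(\lambda))$, so $\varphi_\theta$ is convex for good $\theta$ and concave for bad $\theta$. It fixes $0$ and $1$. Let $\chi$ be the test, and let $\chi^*$ be the cutoff of size $\lambda\in(0,1)$, with threshold $v^*$. Then $(\chi-\chi^*)(z-z(v^*))$ is nonnegative for good $\theta$ and nonpositive for bad $\theta$. Integrating against $f_0$ gives the bounds, which are trivial for $\lambda\in\{0,1\}$. Maximizing over tests gives $\max\psi_\theta=d_\theta$.
\end{proof}

Given a norm, define the closing probabilities
\[
\alpha_{\theta,t}=\Prob_\theta(B_t\setminus B_{t+1}\mid R_t),\qquad \lambda_t=\alpha_{0,t}.
\]
They vanish outside $B_t$. At each history they come from a single test, so Lemma~\ref{lem:test} applies to them.

\begin{lemma}\label{lem:step}
Suppose there are two qualities, and let $q_t=\Prob_L(B_t\setminus B_{t+1})$. Every norm satisfies
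\[
D_{t+1}-D_t=\E_L[\lambda_t-y_t\alpha_{H,t}]\leqslant\min\{\psi_H(q_t),\ d_H\,\Prob_L(B_t)\}.
\]
\end{lemma}

\begin{proof}
The equality is a change of measure. Since $y_t\geqslant1$ on $B_t$, the expectation is at most $\E_L\psi_H(\lambda_t)$. Jensen's inequality gives the first bound, and $\psi_H(\lambda_t)\leqslant d_H\one_{B_t}$ gives the second.
\end{proof}

The next lemma is the only restriction on infinite-horizon equilibria that we need.

\begin{lemma}\label{lem:ct}
In the infinite-horizon model, suppose that $L$ is the only bad quality and that $D_1=0$. Let $H$ be a good quality, and let $v_0$ satisfy $z_0:=f_H(v_0)/f_L(v_0)\leqslant1$. Every cheap talk equilibrium satisfies
\[
z_0\,g_HS_H-S_L\leqslant d_H+T\,F_L(v_0).
\]
\end{lemma}

\begin{proof}
Call $R_t$ \emph{critical} if $\lambda_t>F_L(v_0)$. Let $\tau\leqslant\infty$ be the first critical date, and let $N_t=B_t\cap\{\tau\geqslant t\}$. Then
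\[
S_\theta=\sum_tw_t\,\Prob_\theta(N_t)+\E_\theta\big[\beta^\tau A_\theta(m_\tau);\ \tau<\infty\big].
\]
We bound the contributions of the two terms separately.

The complement of $N_t$ is the disjoint union of $\{\tau<t\}$ and $Z_t=B_t^c\cap\{\tau\geqslant t\}$. The consumer buys at a critical history, so \eqref{eq:ob} gives $\sum_\theta g_\theta\Prob_\theta(\tau<t)\geqslant0$. Also $\Prob_L(Z_t)\leqslant(t-1)F_L(v_0)$. Since $\sum_\theta g_\theta=0$,
\[
z_0g_H\Prob_H(N_t)-\Prob_L(N_t)\leqslant\sum_\theta g_\theta\Prob_\theta(N_t)\leqslant(t-1)F_L(v_0).
\]
The first term therefore contributes at most $TF_L(v_0)$.

At a critical history, a set of experiences $v>v_0$ of positive measure leads to closing with positive probability. Closing yields zero, so for such a $v$ the payoff \eqref{eq:ic} is nonpositive for every message. Drop the good qualities other than $H$ and use $f_H(v)/f_L(v)\geqslant z_0$. This gives $z_0\gamma_HA_H(m)\leqslant A_L(m)$ for all $m$. Taking expectations over the current message,
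\[
z_0\gamma_H\E_HA_H(m)-\E_LA_L(m)\leqslant z_0\gamma_H\big(\E_HA_H(m)-\E_LA_H(m)\big)\leqslant\gamma_Hd_H .
\]
The second term thus contributes at most $d_H\E_L[\gamma_H;\tau<\infty]\leqslant d_Hg_H$, where $\gamma_H$ is evaluated at $R_\tau$. Finally, $g_H\leqslant1$ because $D_1=0$.
\end{proof}

\paragraph{A family of examples.} Let $n_\mu$ be the normal density with mean $\mu$ and standard deviation $s\in(0,1)$. For $\delta\in(0,\frac12)$, define
\begin{equation}\label{eq:family}
f_L=n_{-s^2},\qquad f_H=(1-\delta)n_0+\delta n_1,\qquad f_X=n_2 .
\end{equation}
Then
\begin{equation}\label{eq:lr}
\frac{f_H(v)}{f_L(v)}=e^{v+s^2/2}\Big(1-\delta+\delta e^{(2v-1)/(2s^2)}\Big),
\end{equation}
and $f_H/f_X$ is a positive combination of decreasing exponentials. Hence MLRP holds. The total variation distance between $n_0$ and $f_L$ is at most $s$. In all examples the price lies between the means of $f_L$ and $f_H$. Adding a common constant to utilities and the price makes all qualities positive and changes nothing else. Unless stated otherwise, $o(1)$ refers to $s\to0$ with all other parameters fixed.

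\subsection{Proof of Proposition \ref{prop:rec}}

\step{1}{An optimal rule exists and consists of ex post optimal cutoffs.}
Fix all tests except that of a consumer $C_t$ who is not the last. Let $Q_\theta=\Prob_\theta(B_t)$ and $A_\theta=A_\theta(\text{``buy''})$, both computed under obedience. Up to a positive affine transformation, welfare is
\[
\int(1-\chi_t(v))\,\Gamma_t(v)\,dv,\qquad \Gamma_t(v)=\sum_\theta g_\theta Q_\theta A_\theta f_\theta(v).
\]
All $A_\theta$ are positive. The $Q_\theta$ are either all zero or all positive. In the first case the test is irrelevant. In the second, MLRP implies that $\Gamma_t/f_0$ is strictly increasing and changes sign at an interior point $v_t^*$. The cutoff at $v_t^*$ is then the unique optimal test, up to null sets.

We can therefore replace tests by cutoffs one at a time without loss. Since the weights are summable, $\WR$ is the supremum over sequences of cutoffs. Welfare is continuous in the sequence of sizes in the product topology, so a maximizer exists. By induction on $t$, the maximizer has $Q_\theta>0$ and threshold $v_t^*$ at every relevant date. As $\Gamma_t(v)$ is proportional to the payoff \eqref{eq:ic} from ``buy'', every recommendation is ex post optimal.

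\step{2}{The optimal rule is obeyed.}
If $(h_\theta)$ has the same signs as $(g_\theta)$ and $(x_\theta)$ is nondecreasing in $\theta$, then $\sum_\theta h_\theta x_\theta\geqslant x_0\sum_\theta h_\theta$. Under cutoffs, both $Q_\theta$ and $A_\theta$ are nondecreasing in $\theta$. Hence $\sum_\theta g_\theta Q_\theta\geqslant Q_0D_1\geqslant0$ at every date, and ``buy'' is obeyed. Likewise,
\[
0=\Gamma_t(v_t^*)\geqslant A_0\sum_\theta g_\theta Q_\theta f_\theta(v_t^*).
\]
By MLRP, $\sum_\theta g_\theta Q_\theta f_\theta(v)<0$ for all $v<v_t^*$, so ``stop'' is obeyed. Reading every unused message as ``stop'' completes the equilibrium.

\step{3}{The equilibrium can be chosen Markov.}
The tail of an optimal sequence is optimal from the belief at which it starts, and it can be replaced by any other optimal tail. At each belief, and each date if the horizon is finite, select the smallest optimal first cutoff. By repeated replacement and continuity, this selection generates an optimal sequence from every belief at which the consumer buys. Steps 1 and 2 apply to each of these sequences.

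Finally, let $C_1$ use the cutoff of size $\frac12$ and let nobody else stop. Concavity gives $\psi_\theta(\frac12)\geqslant d_\theta/2$, so for $t\geqslant2$,
\begin{equation}\label{eq:median}
D_t=\tfrac12D_1+\sum_\theta|g_\theta|\,\psi_\theta(\tfrac12)\geqslant\tfrac12\sum_\theta|g_\theta|\,d_\theta>0 .
\end{equation}
Thus $\WR>0$. \qed

\subsection{Proof of Theorem \ref{thm:three}}

\step{1}{Every norm satisfies $W\leqslant\frac43\WR$.}
Write $\Omega=\WR$, $D=D_1$ and $d=d_H$. Fix a norm, and put $\lambda=q_1$, $\alpha=\varphi_H(\lambda)\leqslant\lambda$ and $G=\lambda-(1+D)\alpha$. By Lemmas~\ref{lem:test} and~\ref{lem:step},
\begin{equation}\label{eq:three}
W\leqslant3D+2G+(1-\lambda)d .
\end{equation}
We claim that
\begin{equation}\label{eq:four}
\Omega\geqslant3D,\qquad\Omega\geqslant3D+2G,\qquad\Omega\geqslant D+2d,\qquad\Omega\geqslant(3-\lambda^2)D+(3-2\lambda)G .
\end{equation}
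For the first inequality, nobody stops. For the second, only $C_1$ stops, using the cutoff of size $\lambda$. For the third, she uses instead the cutoff that maximizes $\psi_H$, which gives $D_2=D_3\geqslant d$. The fourth follows from the first if $G<0$. If $G\geqslant0$, let both $C_1$ and $C_2$ use the cutoff of size $\lambda$. Then $D_2-D_1=G$ and
\[
D_3-D_2=\lambda(1-\lambda)-(1+D)\alpha(1-\alpha)=G(1-\alpha-\lambda)-\lambda\alpha D\geqslant G(1-2\lambda)-\lambda^2D .
\]
This proves \eqref{eq:four}.

If $\lambda\geqslant\frac12$, the second and third inequalities bound \eqref{eq:three} by $\frac54\Omega$. If $\lambda<\frac12$, the third and fourth give
\[
W\leqslant3D+\frac{2\big(\Omega-(3-\lambda^2)D\big)}{3-2\lambda}+\frac{(1-\lambda)(\Omega-D)}2 .
\]
The right side is affine in $D\in[0,\Omega/3]$. Its values at the two endpoints are
\[
\Omega\Big(\frac2{3-2\lambda}+\frac{1-\lambda}2\Big)\qquad\text{and}\qquad\Omega\Big(\frac43-\frac{\lambda(3-4\lambda)}{3(3-2\lambda)}\Big).
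\]
The first is convex in $\lambda$ and equals $\frac76\Omega$ at $0$ and $\frac54\Omega$ at $\frac12$. The second is at most $\frac43\Omega$.

\step{2}{An environment with $\WC\geqslant4\delta-O(\delta^2)-o(1)$.}
Take $f_L$ and $f_H$ from \eqref{eq:family}, with $y_1=1+\delta$. If $v_1>\frac12$, let $C_1$ say ``high'' with probability $1-2\delta$. In all other cases she says ``low''. As $s\to0$, the odds after ``low'' tend to $(1+\delta)(1-\delta+2\delta^2)>1$. For small $s$, therefore, $C_2$ always buys and $D_1=D_2=\delta$.

After ``low'', let $C_2$ report whether $v_2>\frac12$. Consumer $C_3$ does at least as well as by buying exactly after ``high'' or after a report that $v_2>\frac12$. Hence $D_3\geqslant(1+\delta)\delta(1-2\delta)+\delta-o(1)$.

\step{3}{In this environment, $\WT\leqslant3\delta+O(\delta^2)+o(1)$.}
Fix any equilibrium; the error terms below do not depend on which one. Every test, with stopping probabilities $\lambda$ under $L$ and $\alpha$ under $H$, satisfies
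\begin{equation}\label{eq:weak}
\alpha\geqslant(1-\delta)\lambda-s .
\end{equation}
Hence $D_2-D_1\leqslant\delta^2+2s$.

Call a first message \emph{open} if $C_2$ buys after it. Such messages exist because $y_1>1$. For an open $m$, let $\lambda(m)$ and $\alpha(m)$ be the probabilities under $L$ and $H$ that $C_3$ does not buy. If the experience of $C_1$ has likelihood ratio $z$, her payoff from $m$ is proportional to
\[
y_1z\,(2-\alpha(m))-(2-\lambda(m)).
\]
Let $\alpha^*$ be the infimum of $\alpha(m)$ over open messages. Let $M$ be the set of open messages with $\alpha(m)\leqslant\alpha^*+\delta^2$, and let $M'$ contain the other open messages.

If $z>2/\delta^2$, an open message with $\alpha(m)<\alpha^*+\delta^2/2$ is strictly better than closing and than every message in $M'$. Such a reviewer therefore sends a message in $M$. By \eqref{eq:lr}, $z>2/\delta^2$ has probability $1-o(1)$ under $n_1$. Consequently,
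\[
\Prob_H(M')=(1-\delta)\Prob_L(M')+o(1),\qquad
\Prob_H(M)=(1-\delta)\Prob_L(M)+\delta+o(1)\geqslant\Prob_L(M)-o(1).
\]
Obedience requires $(1+\delta)\Prob_H(M')\geqslant\Prob_L(M')$, so $\Prob_L(M')=o(1)$. Using \eqref{eq:weak} on $M$,
\[
D_3-D_2\leqslant\Prob_L(M)\Big(\frac{\alpha^*+\delta^2}{1-\delta}-(1+\delta)\alpha^*\Big)+o(1)\leqslant\frac{2\delta^2}{1-\delta}+o(1).
\]
This proves the step. Letting $s\to0$ and then $\delta\to0$ shows that $\WC/\WT$ approaches $\frac43$. \qed

\subsection{Proof of Theorem \ref{thm:two}}

\step{1}{Every norm satisfies $W\leqslant e\,\WR$.}
By Lemma~\ref{lem:step}, $D_t\leqslant D_1+\sum_{j<t}\psi_H(q_j)$, where $\sum_jq_j\leqslant1$. Consider the rule whose $j$th cutoff has size $\hat\lambda_j=q_j/(1+q_j)$, and mark its quantities with hats. By concavity, $\psi_H(\hat\lambda_j)\geqslant\psi_H(q_j)/(1+q_j)$. Along the history in which all reviews say ``buy'',
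\[
\hat y_{j+1}=\hat y_j\Big(1+\frac{\psi_H(\hat\lambda_j)}{1-\hat\lambda_j}\Big)\geqslant\hat y_j+\psi_H(q_j).
\]
Since $\hat y_1=1+D_1$, we have $\hat y_t-1\geqslant D_t$. Thus, for every $t$,
\[
\hat D_t=(\hat y_t-1)\prod_{j<t}\frac1{1+q_j}\geqslant\frac{D_t}{e}.
\]
Summing over $t$ and using Proposition~\ref{prop:rec} proves part 1.

\medskip
For the other two parts, fix $\kappa,a\in(0,1)$ and put $\zeta=(1-\kappa a)/(1-a)$. Let $y_1=1$ and
\[
f_L=a\,n_{\ln\kappa-s^2/2}+(1-a)\,n_{\ln\zeta-s^2/2},\qquad
f_H=\kappa a\,n_{\ln\kappa+s^2/2}+(1-\kappa a)\,n_{\ln\zeta+s^2/2}.
\]
Then $f_H(v)/f_L(v)=e^v$, so MLRP holds. As $s\to0$, we have $d_H\to(1-\kappa)a$ and
\[
\eta_s:=\E_L\big[(\kappa-e^v)^++(e^v-\zeta)^+\big]\to0 .
\]
Every test, with stopping probabilities $\lambda$ under $L$ and $\alpha$ under $H$, satisfies
\begin{equation}\label{eq:roc}
1-\alpha\leqslant\min\{1-\kappa\lambda,\ \zeta(1-\lambda)\}+\eta_s .
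\end{equation}

\step{2}{$\liminf_{\beta\to1}\inf_s\WC\geqslant1-\kappa$.}
The event $\{v\leqslant\ln\kappa\}$ has probability at least $a/2$ under $L$, and likelihood ratio at most $\kappa$. The set of pairs $(\lambda,\alpha)$ attained by tests is convex and contains $(0,0)$ and $(1,1)$. It therefore contains $(a/2,\kappa a/2)$. So each reviewer can generate a private \emph{alarm} that has these probabilities under $L$ and $H$, whatever the value of $s$.

Use the following norm. If $y_t=1$ or $y_t\geqslant1/\kappa$, the reviewer reports whether the alarm occurred. If $1<y_t<1/\kappa$, she says ``low'' after an alarm. Without an alarm she says ``low'' with the probability that makes the odds after ``low'' exactly $1$, and ``high'' otherwise. An alarm thus moves odds $y>1$ to $\max\{\kappa y,1\}$, and at $y=1$ it closes the market with odds $\kappa$. The market closes in no other way.

Under $L$ the odds form a nonnegative martingale, so almost every path is bounded. From odds at most $\kappa^{-j}$, a run of $j+1$ alarms closes the market, and such a run has probability $(a/2)^{j+1}$. Hence the market closes almost surely under $L$, and
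\[
D_t=\Prob_L(B_t^c)-\Prob_H(B_t^c)=(1-\kappa)\,\Prob_L(B_t^c)\longrightarrow1-\kappa\qquad(t\to\infty).
\]
The sequence $(D_t)$ depends on neither $s$ nor $\beta$, which proves the step.

\step{3}{Proof of part 2.}
Let $\kappa_a=\ln(1-\kappa a)/\ln(1-a)\in(0,1)$. As a function of $x=1-\lambda$, the minimum in \eqref{eq:roc} interpolates linearly between $(0,0)$, $(1-a,1-\kappa a)$ and $(1,1)$. These points lie on the graph of the concave function $x^{\kappa_a}$, so $1-\alpha\leqslant(1-\lambda)^{\kappa_a}+\eta_s$. Multiplying over dates, every recommendation rule satisfies $\Prob_H(B_t)\leqslant\Prob_L(B_t)^{\kappa_a}+(t-1)\eta_s$. Therefore
\[
\WR\leqslant\max_{0\leqslant x\leqslant1}(x^{\kappa_a}-x)+T\eta_s=(1-\kappa_a)\,\kappa_a^{\kappa_a/(1-\kappa_a)}+T\eta_s .
\]
Combine this with Step 2, and let $s\to0$, then $\beta\to1$, then $a\to0$. Since $\kappa_a\to\kappa$, the lower limit of the supremum of $\WC/\WR$ is at least $\kappa^{-\kappa/(1-\kappa)}$. This tends to $e$ as $\kappa\to1$.

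\step{4}{Proof of part 3.}
Fix any equilibrium. Apply Lemma~\ref{lem:ct} with $v_0=\ln\kappa-\sqrt s$. Then $z_0\to\kappa$ and $F_L(v_0)\to0$, so
\[
\kappa S_H-S_L\leqslant(1-\kappa)a+o(1).
\]
Next, \eqref{eq:roc} and the fact that $y_t\geqslant1$ on $B_t$ give $\Prob_H(B_t\setminus B_{t+1})=\E_L[y_t\alpha_{H,t}]\geqslant\kappa q_t-\eta_s$. Summing with weights $\beta^t$ yields $1-S_H\geqslant\kappa(1-S_L)-T\eta_s$, that is,
\[
S_H-\kappa S_L\leqslant1-\kappa+o(1).
\]
Add the two displayed inequalities and use $W=S_H-S_L$. This gives $\WT\leqslant(1-\kappa)(1+a)/(1+\kappa)+o(1)$. By Step 2, $\liminf_{\beta\to1}\rho_2(\beta)\geqslant(1+\kappa)/(1+a)$. Let $a\to0$ and $\kappa\to1$. \qed

\subsection{Proof of Theorem \ref{thm:many}}

Steps 1 and 2 prove the lower bound, and Steps 3 to 7 prove the upper bound.

For the lower bound, use all three densities in \eqref{eq:family}, with
\[
(g_L,g_H,g_X)=(-1,\ 1-\varepsilon,\ \varepsilon),\qquad\delta=b\varepsilon,\qquad b=1/\ln T\leqslant1 .
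\]
We keep $T$ fixed and let $s\to0$ and then $\varepsilon\to0$.

\step{1}{$\WT\leqslant\varepsilon(1+2b)+o(1)$.}
Apply Lemma~\ref{lem:ct} with $v_0=-\sqrt s$. By \eqref{eq:lr}, $z_0\to1-\delta$. Also $F_L(v_0)\to0$ and $d_H\leqslant\delta+s$. In every equilibrium,
\[
W=\varepsilon S_X+g_HS_H-S_L\leqslant\varepsilon+(1-z_0)+d_H+TF_L(v_0)\leqslant\varepsilon+2\delta+o(1).
\]

\step{2}{In the limit, $\WC/\varepsilon\geqslant\ln T-\ln\ln T-1$.}
Put $\ell_t=1/(1+(t-1)b)$. As long as all earlier reviews say ``continue'', let $C_t$ review as follows.
\begin{itemize}
\item If $v_t>\frac32$, she says ``continue''.
\item If $\frac12<v_t\leqslant\frac32$, she says ``good''.
\item If $v_t\leqslant\frac12$, she says ``continue'' with probability $\ell_{t+1}/\ell_t$ and ``stop'' otherwise.
\end{itemize}
After any other history, reviews are uninformative.

As $s\to0$, the probabilities of $t-1$ consecutive messages ``continue'' under $L$, $H$ and $X$ tend to $\ell_t$, $\ell_t(1-\delta)^{t-1}$ and $1$, provided that the earlier consumers buy. For $t\geqslant2$, their sum with weights $g_\theta$ is
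\[
\varepsilon-\ell_t\big(1-(1-\varepsilon)(1-\delta)^{t-1}\big)>\varepsilon-\ell_t\big(\varepsilon+(t-1)\delta\big)=0 .
\]
Fix $N$. Consumer $C_1$ buys because $D_1=0$. By induction, $C_2,\dots,C_N$ also buy along this history when $s$ is small.

Each consumer does at least as well as by buying exactly when some review says ``good''. Hence, for $t\leqslant N$,
\[
D_t\geqslant(1-\varepsilon)\,\delta\sum_{j<t}\ell_j(1-\delta)^{j-1}-o(1).
\]
After division by $\varepsilon$, the limit of the right side is
\[
b\sum_{j<t}\ell_j\geqslant\ln\big(1+(t-1)b\big)\geqslant\ln(tb).
\]
All $D_t$ are nonnegative and $N$ is arbitrary. So the lower limit of $\WC/\varepsilon$ is at least $\sum_tw_t\ln t+\ln b$.

Let $\xi$ be a standard exponential variable. The weights $w_t$ form the distribution of $\lceil\xi/\ln(1/\beta)\rceil$, which is at least $T\xi$. Since $\E\ln\xi>-1$, we have $\sum_tw_t\ln t\geqslant\ln T-1$. This proves the step. Together with Step 1, it gives
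\[
\rho_k(\beta)\geqslant\rho_3(\beta)\geqslant\frac{\ln T-\ln\ln T-1}{1+2/\ln T}\geqslant\ln T-\ln\ln T-3 .
\]

\step{3}{What recommendations guarantee.}
Now fix an arbitrary environment. Put
\[
\Omega=\WR,\qquad r=(\ln T)^{1/3}\geqslant1,\qquad\bar\lambda=\frac rT\leqslant\frac12,\qquad x_\theta=\frac{\psi_\theta(\bar\lambda)}{\bar\lambda}.
\]
If every reviewer uses the cutoff of size $\bar\lambda$, then
\begin{equation}\label{eq:const}
S_\theta=\frac1{1+T\varphi_\theta(\bar\lambda)} .
\end{equation}
Welfare is then $D_1/(1+r)+\sum_\theta|g_\theta|u_\theta$, where
\[
u_\theta=|S_\theta-S_0|=\frac{rx_\theta}{(1+r)\big(1+r(1\mp x_\theta)\big)},
\]
with the minus sign for good $\theta$ and the plus sign for bad $\theta$. Using this rule, the rule that never stops, and \eqref{eq:median} with $\beta>\frac23$, we obtain
\begin{equation}\label{eq:guar}
\sum_\theta|g_\theta|u_\theta\leqslant\Omega,\qquad D_1\leqslant\Omega,\qquad\sum_\theta|g_\theta|d_\theta\leqslant3\Omega .
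\end{equation}

Call $\theta$ \emph{near} if $x_\theta<1/(4r)$, and \emph{far} otherwise. Since $u_\theta$ increases in $x_\theta$ and $(1+r)(\frac54+r)\leqslant\frac92r^2$,
\begin{equation}\label{eq:u}
rx_\theta\leqslant5r^2u_\theta\ \text{ if $\theta$ is good or near},\qquad1\leqslant18r^2u_\theta\ \text{ if $\theta$ is far}.
\end{equation}
Concavity gives $\psi_\theta(\lambda)\leqslant x_\theta\lambda$ for $\lambda\geqslant\bar\lambda$, and $\psi_\theta(\lambda)\leqslant\psi_\theta(\bar\lambda)/(1-\bar\lambda)$ for $\lambda\leqslant\bar\lambda$. Hence
\begin{equation}\label{eq:psi}
\psi_\theta(\lambda)\leqslant x_\theta(\lambda+2\bar\lambda)\qquad\text{for all }\lambda\in[0,1].
\end{equation}

\step{4}{Separating the welfare of a norm by quality.}
Fix a norm. Let
\[
K=\frac{\ln T}{1-1/(4r)}\leqslant r^3+\frac{r^2}3,
\]
and let $\sigma\leqslant\infty$ be the first date with $\lambda_1+\dots+\lambda_\sigma\geqslant K$. The event $\{\sigma=t\}$ is determined by $R_t$, and $\sum_{t\leqslant\sigma}\lambda_t\leqslant K+1$. Let $U$ be the event that $\sigma<\infty$ and $C_{\sigma+1}$ buys. Put $Y=\beta^\sigma\one_U$, and on $U$ write $A_\theta=A_\theta(m_\sigma)$.

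The quantity $1-S_\theta$ is the expectation of $\beta^t$ at the date $t$ of the last purchase, with $\beta^\infty=0$. Therefore
\[
1-S_\theta=\E_\theta\Big[\sum_{t\leqslant\sigma}\beta^t\alpha_{\theta,t}+Y(1-A_\theta)\Big].
\]
Applying \eqref{eq:ob} term by term gives
\[
\sum_\theta g_\theta\,\E_\theta\Big[\sum_{t\leqslant\sigma}\beta^t\lambda_t+Y(1-A_0)\Big]\geqslant0 .
\]
Adding this to $W=\sum_\theta g_\theta S_\theta$, we get
\begin{equation}\label{eq:dual}
W\leqslant D_1+\sum_\theta g_\theta J_\theta,\qquad
J_\theta=\E_\theta\Big[\sum_{t\leqslant\sigma}\beta^t(\lambda_t-\alpha_{\theta,t})+Y(A_\theta-A_0)\Big].
\end{equation}

We will use three facts:
\begin{equation}\label{eq:facts}
\E_\theta\Big[\sum_{t\leqslant\sigma}\alpha_{\theta,t}+\one_U\Big]\leqslant1,\qquad
|A_\theta-A_0|\leqslant\min\{1,Td_\theta\},\qquad
\E_\theta\Big[\one_U\exp\sum_{t\leqslant\sigma}\alpha_{\theta,t}\Big]\leqslant1 .
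\end{equation}
The first adds probabilities of disjoint events. For the second, the purchase of $C_{\sigma+j}$ depends on only $j-1$ experiences after $R_{\sigma+1}$. Its conditional probabilities under $\theta$ and $\theta_0$ therefore differ by at most $(j-1)d_\theta$. For the third, $(1-\alpha)e^\alpha\leqslant1$ shows that $\one_{B_{t+1}}\exp\sum_{j\leqslant t}\alpha_{\theta,j}$ is a nonnegative $\Prob_\theta$-supermartingale, and optional stopping applies.

In the next two steps we fix $\theta$ and drop it from $x_\theta$, $u_\theta$, $d_\theta$ and $\alpha_{\theta,t}$.

\step{5}{If $\theta$ is good, then $J_\theta\leqslant(r^3+39r^2)u+d$.}
Here $x\leqslant1$. By Lemma~\ref{lem:test} and \eqref{eq:psi},
\begin{equation}\label{eq:good}
\lambda_t-\alpha_t\leqslant x(\lambda_t+2\bar\lambda).
\end{equation}
Let $\Lambda=\E_\theta\sum_{t\leqslant\sigma}\beta^t\lambda_t$ and $I=\E_\theta\sum_{t\leqslant\sigma}\beta^t(\lambda_t-\alpha_t)$. Since $\sum_{t\geqslant1}\beta^t=T$, \eqref{eq:facts} and \eqref{eq:good} give
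\[
\Lambda-1\leqslant I\leqslant x\Lambda+2rx .
\]
Thus $(1-x)\Lambda\leqslant1+2r$. We also have $\Lambda\leqslant K+1$. By the definition of $u$,
\[
x\Lambda=u\Big(1+\frac1r\Big)\big(1+r(1-x)\big)\Lambda\leqslant u\Big(1+\frac1r\Big)(K+1+r+2r^2)\leqslant(r^3+11r^2)u .
\]
With \eqref{eq:u}, this gives $I\leqslant(r^3+21r^2)u$.

It remains to bound $\E_\theta[Y(A_\theta-A_0)]$. If $\theta$ is far, this is at most $1\leqslant18r^2u$. If $\theta$ is near, \eqref{eq:good} gives $\alpha_t\geqslant(1-\frac1{4r})\lambda_t-\frac1{2T}$. On $U$ we then have $\sum_{t\leqslant\sigma}\alpha_t\geqslant\ln T-\sigma/(2T)$. Since $\beta\leqslant e^{-1/(2T)}$,
\[
Y\leqslant\frac1T\,\one_U\exp\sum_{t\leqslant\sigma}\alpha_t .
\]
By \eqref{eq:facts}, $\E_\theta Y\leqslant1/T$, and so $\E_\theta[Y(A_\theta-A_0)]\leqslant d$.

\step{6}{If $\theta$ is bad, then $-J_\theta\leqslant18r^2u+e\,d$.}
By \eqref{eq:facts}, $-J_\theta\leqslant1$, which settles the far case. Suppose $\theta$ is near, and write
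\[
-J_\theta=\E_\theta\sum_{t\leqslant\sigma}\beta^t(\alpha_t-\lambda_t)^++\E_\theta\Big[Y(A_0-A_\theta)-\sum_{t\leqslant\sigma}\beta^t(\lambda_t-\alpha_t)^+\Big].
\]
By Lemma~\ref{lem:test} and \eqref{eq:psi}, $(\alpha_t-\lambda_t)^+\leqslant x(\alpha_t+2\bar\lambda)$. The first expectation is therefore at most $x+2rx\leqslant15r^2u$.

Since $\beta^t\geqslant\beta^\sigma$ for $t\leqslant\sigma$, the expression in brackets can be positive only if $U$ occurs and $\sum_{t\leqslant\sigma}(\lambda_t-\alpha_t)^+<1$. In that case $\sum_{t\leqslant\sigma}\alpha_t>K-1\geqslant\ln T-1$. By \eqref{eq:facts}, this event has probability at most $e/T$, and on it the expression is at most $Td$. The second expectation is thus at most $e\,d$.

\step{7}{Conclusion.}
Substituting Steps 5 and 6 into \eqref{eq:dual} and using \eqref{eq:guar},
\[
W\leqslant\big(1+r^3+39r^2+3e\big)\Omega\leqslant\big(\ln T+50(\ln T)^{2/3}\big)\WR .
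\]
The norm was arbitrary, and $\WR\leqslant\WT$ by Proposition~\ref{prop:rec}. \qed

\end{document}
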